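# A short convergence proof for the hybrid CQ projection algorithm with line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Dang, Xue and Wang: for a solvable split feasibility problem with closed convex sets, their hybrid CQ projection algorithm converges to the solution nearest to the initial point. We bound the infeasibility of an iterate in terms of the length of the next step. This forces the distance from the initial point to the iterates to increase to its distance from the solution set, and convergence follows. The proof needs no subsequences, no case distinction on limiting stepsizes, and no comparison of projected residuals.

**MSC:** 47J25; 65K05; 90C25

**Keywords:** split feasibility problem; hybrid projection algorithm; Armijo-type line search; convergence

## 1 Introduction

Let $C\subset\mathbb R^N$ and $Q\subset\mathbb R^M$ be nonempty closed convex sets, and let $A$ be a real $M\times N$ matrix. The split feasibility problem (SFP) asks for a point of

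$$\Gamma:=\{x\in C \mid Ax\in Q\}. \tag{1.1}$$

The problem is due to Censor and Elfving [1]. Byrne's CQ algorithm [2] treats it by the iteration $x^{k+1}=P_C(x^k-\lambda F(x^k))$, where $P$ denotes orthogonal projection and

$$F(x):=A^T(I-P_Q)Ax. \tag{1.2}$$

Its stepsize must satisfy $0<\lambda<2/\|A\|^2$, so an estimate of $\|A\|$ is needed.

Dang, Xue and Wang [3] avoided this estimate by combining two techniques. The first is a line search that produces a separating halfspace, as in the method of Solodov and Svaiter [4]. The second is the projection of the initial point onto an outer approximation of the solution set, which goes back to Haugazeau [5] and was developed in [6–8]. Such a combination had been used for variational inequalities by Wang, Xiu and Zhang [9]; see also [10].

The main theorem of [3] states that the iterates converge to $P_\Gamma(x^0)$ whenever $\Gamma\ne\emptyset$. Its proof compares projected residuals at different stepsizes, passes to a convergent subsequence, treats vanishing and nonvanishing stepsizes separately, and then identifies the cluster point. Abstract forms of Haugazeau's method, such as [11, Proposition 2.1], organize the last stage, but they assume that every cluster point is a solution. Verifying that assumption is the longest part of the proof in [3].

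In this paper, we prove the same theorem without analyzing cluster points. The induction showing that the algorithm is well defined also bounds its stepsizes away from zero. The projection inequality, tested at a solution, then bounds $\operatorname{dist}(Ax^k,Q)$ directly. It remains only to find the limit of the nondecreasing real sequence $\|x^k-x^0\|$.

The simplification lies in this arrangement, and the individual tools are known. Bounding Armijo stepsizes below by Lipschitz continuity is classical; Qu and Xiu [12] did so for another line search for the SFP. The halfspace induction and the inequalities (3.6) below are standard for Haugazeau's method; see [6, 8], [10, Lemma 2.6] and [11, Proposition 2.1 and Remark 2.2].

Section 2 derives the properties of $F$ that we use. Section 3 states the algorithm and proves the theorem. Section 4 contains some closing comments.

## 2 Preliminaries

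If $\Omega$ is a nonempty closed convex set, then

$$\langle u-P_\Omega(u),\,v-P_\Omega(u)\rangle\le 0\qquad\text{for all } u \text{ and all } v\in\Omega. \tag{2.1}$$

This is the only property of projections that we quote. The set $\Gamma$ is closed and convex, and it consists of the zeros in $C$ of the continuous function

$$r(x):=\|(I-P_Q)Ax\|=\operatorname{dist}(Ax,Q).$$

Fix a positive number $L\ge\|A\|^2$. It appears only in the analysis.

**Lemma 2.1** *The mapping $F$ is $L$-Lipschitz. If $p\in\Gamma$, then $F(p)=0$ and*

$$\langle F(x),x-p\rangle\ge r(x)^2\qquad\text{for all }x\in\mathbb R^N. \tag{2.2}$$

*Proof* Put $T=I-P_Q$. By (2.1), $\langle Tu,P_Qu-P_Qw\rangle\ge0$ and $\langle Tw,P_Qu-P_Qw\rangle\le0$. Subtracting and substituting $P_Q=I-T$ gives

$$\|Tu-Tw\|^2\le\langle Tu-Tw,u-w\rangle .$$

By the Cauchy–Schwarz inequality, $T$ is nonexpansive, so $F=A^TTA$ is $L$-Lipschitz. If $p\in\Gamma$, then $TAp=0$. Hence $F(p)=0$, and the choice $u=Ax$, $w=Ap$ gives (2.2). □

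## 3 Algorithm and convergence analysis

The method of [3] is the following.

**Algorithm 3.1**

*Step 0.* Take $x^0\in C$, $\eta_{-1}>0$, $\gamma,\sigma\in(0,1)$ and $\theta>1$. Put $k=0$.

*Step 1.* Put $\mu_k=\min\{\theta\eta_{k-1},1\}$ and

$$e^k=x^k-P_C\big(x^k-\mu_kF(x^k)\big). \tag{3.1}$$

Stop if $e^k=0$.

*Step 2.* Let $\eta_k$ be the first of the numbers $t=\mu_k,\gamma\mu_k,\gamma^2\mu_k,\dots$ for which

$$\langle F(x^k-te^k),e^k\rangle\ge\frac{\sigma}{\mu_k}\|e^k\|^2, \tag{3.2}$$

and put $y^k=x^k-\eta_ke^k$.

*Step 3.* Put $x^{k+1}=P_{C\cap H_k^1\cap H_k^2}(x^0)$, where

$$H_k^1=\{v\mid\langle v-y^k,F(y^k)\rangle\le0\},\qquad H_k^2=\{v\mid\langle v-x^k,x^0-x^k\rangle\le0\}.$$

Increase $k$ by one and return to Step 1.

**Remark 3.1** The initial parameter is called $\eta_0$ in [3]. We call it $\eta_{-1}$ so that $\mu_0$ is defined. The factor $\gamma^k$ printed in [3, (3.2)] is read as $\gamma^m$, with $m$ the line-search counter, as in the proofs there.

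Applying (2.1) to the projection in (3.1) gives $\langle e^k-\mu_kF(x^k),\,v-x^k+e^k\rangle\le0$ for $v\in C$, that is,

$$\|e^k\|^2+\mu_k\langle F(x^k),x^k-v\rangle\le\langle e^k,\ \mu_kF(x^k)+x^k-v\rangle . \tag{3.3}$$

When $x^k\in C$, the choice $v=x^k$ yields

$$\|e^k\|^2\le\mu_k\langle F(x^k),e^k\rangle . \tag{3.4}$$

One lemma precedes the theorem. Put

$$\tau:=\frac{1-\sigma}{L},\qquad \eta:=\min\{\eta_{-1},1,\gamma\tau\}>0 .$$

**Lemma 3.1** *If $\Gamma\neq\emptyset$, then Algorithm 3.1 is well defined, every stepsize $\eta_k$ computed in Step 2 lies in $[\eta,1]$, and every iterate satisfies*

$$x^k\in C,\qquad \Gamma\subset H_k^2,\qquad \eta\le\mu_k\le1. \tag{3.5}$$

*Proof* Since $H_0^2=\mathbb R^N$ and $\theta>1$, (3.5) holds for $k=0$. Suppose that it holds for $k$ and that $e^k\neq0$. For $0<t\le\tau$ we have $Lt\le(1-\sigma)/\mu_k$, so (3.4) and Lipschitz continuity give

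$$\langle F(x^k-te^k),e^k\rangle\ge\Big(\frac1{\mu_k}-Lt\Big)\|e^k\|^2\ge\frac{\sigma}{\mu_k}\|e^k\|^2 .$$

Thus the line search terminates. Either $\eta_k=\mu_k$, or the trial value $\eta_k/\gamma$ was rejected and therefore exceeds $\tau$. Hence $\eta\le\eta_k\le1$, and so $\eta\le\mu_{k+1}\le1$.

By (2.2) at $x=y^k$, we have $\Gamma\subset H_k^1$. The closed convex set $C\cap H_k^1\cap H_k^2$ therefore contains $\Gamma$. So $x^{k+1}$ exists and lies in $C$, and (2.1) gives $\Gamma\subset H_{k+1}^2$. □

We can now prove the main result, which is [3, Theorem 3.1].

**Theorem 3.1** *Let $C$ and $Q$ be closed and convex with $\Gamma\ne\emptyset$, and put $p=P_\Gamma(x^0)$. Then Algorithm 3.1 either stops at $p$ or generates an infinite sequence converging to $p$. In particular, the iterates are bounded and have no cluster point outside $\Gamma$.*

*Proof* Put $R=\|p-x^0\|$ and $d_k=\|x^k-x^0\|$. Expanding the square shows that $v\in H_k^2$ if and only if $\|v-x^k\|^2\le\|v-x^0\|^2-d_k^2$. Taking $v=p$ and, when it is generated, $v=x^{k+1}$, we get

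$$\|x^k-p\|^2\le R^2-d_k^2,\qquad \|x^{k+1}-x^k\|^2\le d_{k+1}^2-d_k^2 . \tag{3.6}$$

In particular, $\|x^k-p\|\le R$, and so $\|F(x^k)\|\le LR$. Put $K=(1+L)R$. By (2.2) and (3.3) with $v=p$,

$$\eta\,r(x^k)^2\le\mu_k\langle F(x^k),x^k-p\rangle\le K\|e^k\| . \tag{3.7}$$

If the algorithm stops at $x^k$, then (3.7) gives $x^k\in\Gamma$. Hence $d_k\ge R$, and $x^k=p$ by (3.6).

Suppose that it never stops. By (3.4), $\|e^k\|\le\|F(x^k)\|\le LR$, so $\|y^k-p\|\le K$ and $\|F(y^k)\|\le LK$. Using (3.2) and then $x^{k+1}\in H_k^1$, we obtain

$$\sigma\eta\|e^k\|^2\le\langle F(y^k),x^k-y^k\rangle\le\langle F(y^k),x^k-x^{k+1}\rangle\le LK\|x^{k+1}-x^k\| . \tag{3.8}$$

By (3.6), the sequence $\{d_k\}$ is nondecreasing with a limit $d\le R$, and $\|x^{k+1}-x^k\|\to0$. Hence $e^k\to0$ by (3.8), and $r(x^k)\to0$ by (3.7).

All the iterates lie in the compact set $\{x\in C\mid\|x-x^0\|\le d\}$, so the minimum of $r$ on this set is zero. The set therefore contains a point of $\Gamma$, which forces $d\ge R$. Thus $d=R$, and (3.6) gives

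$$\|x^k-p\|^2\le R^2-d_k^2\longrightarrow0 . \qquad\square$$

## 4 Some concluding remarks

The proof rests on the projection inequality (2.1) and on one use of compactness, to attain the minimum of $r$. Lemma 3.1 shows that the case of vanishing stepsizes considered in [3] never occurs.

Two further facts follow when $\Gamma\neq\emptyset$. First, the proof gives norm convergence when $C$ and $Q$ are closed convex subsets of real Hilbert spaces, $A$ is a bounded linear operator, and $A^T$ is its adjoint. Only the attainment of the minimum needs another justification: the set $\{x\in C\mid\|x-x^0\|\le d\}$ is weakly compact, and the continuous convex function $r$ is weakly lower semicontinuous.

Second, if the algorithm does not stop, then (3.7) and (3.8) give $r(x^k)^4\le c\|x^{k+1}-x^k\|$ with $c=LK^3/(\sigma\eta^3)$. Squaring and summing with (3.6) yields $\sum_k r(x^k)^8\le c^2R^2$. Hence

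$$\min_{0\le k<n}\operatorname{dist}(Ax^k,Q)\le (cR)^{1/4}\,n^{-1/8}\qquad(n\ge1).$$

We do not claim that this exponent is sharp.
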